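\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\gb}{\bar\gamma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{Discontinuous Dependence on the Control Bound in Semilinear Parabolic Problems with Pointwise-Integral Control Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider tracking problems for semilinear parabolic equations in two or three space dimensions, with a Tikhonov term and the constraint $\|u(t)\|_{L^1(\Omega)}\le\gamma$. Casas and Kunisch proved that the second order condition on the critical cone gives H\"older stability of local minimizers at a reference value $\gb$. We show that this condition gives a Lipschitz estimate at $\gb$ and, with countably many exceptions, a derivative. Our main result is that it does not give continuity near $\gb$. For every $\gb>0$ and every state equation in their class that has Lipschitz principal coefficients and is nonlinear on the feasible set, we construct a bounded target with the following properties. The problem with bound $\gb$ has a unique solution, which satisfies the second order condition and a global quadratic growth inequality. Nevertheless, every family of stationary controls that converges to this solution as $\gamma\downarrow\gb$ has infinitely many discontinuities, of the largest order that the Lipschitz estimate allows.
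\end{abstract}

\section{Introduction}

This paper is concerned with the dependence on $\gamma>0$ of the solutions of
\[
(\mathrm P_\gamma)\qquad \min_{u\in U_\gamma}J(u):=\frac12\int_Q(y_u-y_d)^2\dx\dt+\frac\kappa2\int_Qu^2\dx\dt .
\]
Here $\kappa>0$, the feasible set is
\[
U_\gamma=\{u\in L^\infty(Q):\|u(t)\|_{L^1(\Omega)}\le\gamma\text{ for a.a. }t\in(0,T)\},
\]
and the state $y_u$ solves
\begin{equation}\label{state}
\left\{\begin{array}{l}
\partial_ty+Ay+a(x,t,y)=u\ \text{ in }Q=\Omega\times(0,T),\\
y=0\ \text{ on }\Sigma=\partial\Omega\times(0,T),\qquad y(0)=y_0 ,
\end{array}\right.
\end{equation}
with $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}(x)\partial_{x_i}y)$. The set $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain, and $T$ is finite.

Casas and Kunisch \cite[Section 6]{CK} obtained two stability results at a local minimizer $\bar u$ of $(\mathrm P_{\gb})$. If $J''(\bar u)$ is positive on the critical cone, there are local minimizers $u_\gamma$ with $\|u_\gamma-\bar u\|_{L^2(Q)}\le L|\gamma-\gb|^{1/2}$. If $J''(\bar u)$ is positive on all of $L^2(Q)$ and the data are slightly more regular, then $u_\gamma$ is locally unique and the exponent is $1$. Only the first hypothesis matches the necessary optimality conditions. We ask how much stability it provides.

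At the point $\gb$ it provides more than H\"older stability. All nearby stationary controls satisfy a Lipschitz estimate in $L^\infty(Q)$ (Theorem \ref{Tlip}). Except at countably many pairs $(\gb,\bar u)$, they also have a common first order expansion in $\gamma$ (Theorem \ref{Tdiff}).

On an interval around $\gb$ it does not even provide continuity. This is our main result, Theorem \ref{Tmain}. Fix all data except the target, with $a_{ij}$ Lipschitz, and suppose that $\partial_y^2a$ does not vanish identically along some feasible state. We find $y_d\in L^\infty(Q)$ for which $\bar u$ is the unique global solution and satisfies the second order condition, while no continuous branch of stationary controls leaves $\bar u$ as $\gamma$ increases. Every selection converging to $\bar u$ has discontinuities of size at least $c(\gamma_k-\gb)$ at points $\gamma_k\downarrow\gb$. The hypothesis on $a$ is necessary. It holds for $\exp(y)$, $\sin(y)$ and the admissible nonlinear polynomials, whatever $\Omega$, $T$, $\kappa$, $\gb$ and $y_0$ are.

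The construction has to overcome two obstacles. First, it is not enough to produce several minimizers, since each could lie on its own continuous branch. We arrange that the linearized problem has a segment of solutions. Thin layers, where the multiplier almost attains its maximum modulus, then push all stationary controls alternately towards the two ends of this segment. Second, the target is the only free datum, and $\bar u$ must be globally optimal for a nonlinearity of arbitrary growth. We use a control and a multiplier that oscillate rapidly in space. Their weak limits determine $J''(\bar u)$ up to a small error, while their fine structure determines the critical cone.

In finite dimensions, Robinson \cite{R80,R82} identified the difference between upper Lipschitz stability and strong regularity, and showed by an example that the second order condition does not imply uniqueness after perturbation. Turning points and jumps in one-parameter programs are studied in \cite{GGJ}. Theorem \ref{Tlip} adapts this classical theory to the present constraint; see also \cite[Section 4.4]{BS} and the survey \cite{JOV}. Wachsmuth \cite{W} gave a problem in a Hilbert space that satisfies a second order sufficient condition and whose perturbations have no local minimizers. This cannot happen for $(\mathrm P_\gamma)$, by \cite[Theorem 6.1]{CK}. Nonuniqueness of global solutions of tracking problems was proved by Pighin \cite{P} for semilinear elliptic equations, and by Christof and Hafemeyer \cite{CH} for non-affine control-to-state maps, with a suitable desired state and desired control. Those results do not place the instability next to a solution satisfying the second order condition, and they do not exclude continuous branches of local minimizers. We borrow the splitting of multiple eigenvalues from Albert \cite{Al} and a cone inequality for the $L^1$ norm from sparse recovery \cite{CRT}. Alternation along a sequence of scales is a familiar source of counterexamples in sensitivity analysis; see Shapiro \cite{Sh}.

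Section \ref{S2} contains the assumptions and the estimates for the state equation. In Section \ref{S3} we prove the stability results and state the main theorem. The target is constructed in Section \ref{S4}, and the discontinuities are established in Section \ref{S5}.

\section{Analysis of the state and adjoint equations}\label{S2}

We work under the hypotheses of \cite{CK}. The matrix $(a_{ij})$ is bounded and uniformly elliptic, and $y_0\in L^\infty(\Omega)$. The function $a$ is measurable in $(x,t)$ and of class $C^2$ in $y$, with $a_y\ge C_a$ for some $C_a\in\mathbb R$. For $y$ in bounded sets, $a_y$ and $a_{yy}$ are bounded and $a_{yy}$ is uniformly continuous in $y$, uniformly with respect to $(x,t)$. Finally, $a(\cdot,\cdot,0)$ and $y_d$ belong to $L^{\hat r}(0,T;L^{\hat p}(\Omega))$, where $\hat r,\hat p\ge2$ and $\frac1{\hat r}+\frac n{2\hat p}<1$. We omit the arguments $(x,t)$ of $a$.

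Fix $r\in(\frac4{4-n},\infty)$ and put $X=L^r(0,T;L^2(\Omega))$. We write $\|\cdot\|_p$ for the norm of $L^p(Q)$ and $\langle\cdot,\cdot\rangle$ for the pairing of $L^2(Q)$. For $u\in X$, let $S_uv$ be the solution of
\[
\partial_tz+Az+a_y(y_u)z=v\ \text{ in }Q,\qquad z=0\ \text{ on }\Sigma,\qquad z(0)=0 .
\]
The adjoint state is $\varphi_u=S_u^*(y_u-y_d)$. For $\phi\in L^\infty(Q)$ we define
\[
K[u,\phi]v=S_u^*\big[(1-a_{yy}(y_u)\phi)S_uv\big],\qquad K_u=K[u,\varphi_u].
\]
By \cite[Section 2]{CK}, the map $u\mapsto y_u$ from $X$ to $L^\infty(Q)$ is of class $C^2$ and bounded on bounded sets, and
\[
J'(u)v=\langle\varphi_u+\kappa u,v\rangle,\qquad J''(u)(v,h)=\langle(\kappa+K_u)v,h\rangle .
\]
The energy and H\"older estimates of \cite[Chapter III]{LSU} show that $S_u$ and $S_u^*$ are compact from $L^2(Q)$ to $X$ and from $X$ to $C(\bar Q)$. Hence the self-adjoint operator $K[u,\phi]$ is compact from $L^2(Q)$ to $C(\bar Q)$. The functions in its range vanish on $\Sigma$ and at $t=T$. The derivative of $u\mapsto\varphi_u$ is $K_u$. Subtracting the equations for $u$ and $u'$ gives, on bounded subsets of $X$,
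\begin{equation}\label{modulus}
\begin{gathered}
\|y_u-y_{u'}\|_\infty\le C\|u-u'\|_X,\\
\|K_u-K_{u'}\|_{\mathcal L(L^2(Q),C(\bar Q))}\le C\omega(\|y_u-y_{u'}\|_\infty).
\end{gathered}
\end{equation}
Here $\omega(s)$ is the sum of $s$ and the modulus of continuity of $a_{yy}$ on an interval containing the values of the states.

The next lemma allows us to work with oscillating data.

\begin{lemma}\label{Lweak}
Let $u_j\to u^*$ and $\phi_j\to\phi$ weakly$^*$ in $L^\infty(Q)$, and suppose that $\phi=0$ for $t>t_1$. Then $K[u_j,\phi_j]\to K[u^*,\phi]$ in $\mathcal L(L^2(Q),C(\bar Q))$. Moreover, there are numbers $\varepsilon_j\to0$ such that, for large $j$ and all $u\in L^\infty(Q)$,
\begin{equation}\label{rem}
|\langle\phi_j,R\rangle|\le C\|\phi\|_\infty\|v\|_2\|v\|_{L^2(0,t_1;L^1(\Omega))}+\varepsilon_j\|v\|_2^2,
\end{equation}
where $v=u-u_j$, $z=y_u-y_{u_j}$ and $R=a(y_u)-a(y_{u_j})-a_y(y_{u_j})z$. The constant $C$ depends only on $u^*$ and on the state equation.
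\end{lemma}

\begin{proof}
The differences $y_{u_j}-y_{u^*}$ solve linear equations with zero initial data and right-hand sides bounded in $X$. They are therefore bounded in a H\"older space, and by uniqueness for \eqref{state} they tend to zero uniformly. Thus we may replace $u_j$ by $u^*$ in $K[u_j,\phi_j]$. If $\|v_j\|_2\le1$, a subsequence of $S_{u^*}v_j$ converges in $X$. Along it, $a_{yy}(y_{u^*})(\phi_j-\phi)S_{u^*}v_j\rightharpoonup0$ in $X$. The compactness of $S^*_{u^*}$ proves the first claim.

Let $j$ be so large that $\|y_{u_j}\|_\infty\le\|y_{u^*}\|_\infty+1$, and put $Q_1=\Omega\times(0,t_1)$. We have $\partial_tz+Az+bz=v$ with a bounded function $b\ge C_a$. Testing with $z$ and with approximations of $\sign z$, and using Gronwall's lemma, we get
\begin{gather*}
\|z\|_{L^2(0,T;H^1_0(\Omega))}+\|bz\|_1\le C\|v\|_2,\qquad \|bz^2\|_1\le C\|v\|_2^2,\\
\|bz^2\|_{L^1(Q_1)}\le C\|v\|_2\|z\|_{L^2(Q_1)} .
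\end{gather*}
These constants do not depend on an upper bound for $b$. The comparison principle and Nash's estimate $\|e^{-tA}\|_{\mathcal L(L^1,L^2)}\le Ct^{-n/4}$ give
\[
\|z(t)\|_{L^2(\Omega)}\le C\int_0^t(t-s)^{-n/4}\|v(s)\|_{L^1(\Omega)}\,\mathrm ds .
\]
As $n<4$, it follows that $\|z\|_{L^2(Q_1)}\le C\|v\|_{L^2(0,t_1;L^1(\Omega))}$. Now $|R|\le(|b|+C)|z|$ everywhere, and $|R|\le C_Nz^2$ where $|z|\le N$. Therefore
\begin{equation}\label{Rb}
\begin{gathered}
\|R\|_1\le C\|v\|_2,\qquad \int_{\{|z|>N\}}|R|\dx\dt\le\frac CN\|v\|_2^2,\\
\|R\|_{L^1(Q_1)}\le C\|v\|_2\|v\|_{L^2(0,t_1;L^1(\Omega))}.
\end{gathered}
\end{equation}

The last inequality bounds $\langle\phi,R\rangle$. To treat $\langle\phi_j-\phi,R\rangle$, choose any $v_j\ne0$, with associated $z_j$ and $R_j$. It suffices to show that $R_j/\|v_j\|_2^2$ is relatively compact in $L^1(Q)$. Along subsequences with $\|v_j\|_2\to\infty$ it tends to zero, by \eqref{Rb}. So assume that $\|v_j\|_2$ converges. The functions $z_j/\|v_j\|_2$ are bounded in $L^2(0,T;H_0^1(\Omega))$, and their time derivatives are bounded in $L^1(0,T;H^{-2}(\Omega))$. By the Aubin--Lions--Simon lemma \cite[Corollary 4]{Si}, a subsequence converges in $L^2(Q)$ and almost everywhere. Then
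\[
\frac{R_j}{\|v_j\|_2^2}=\frac{z_j^2}{\|v_j\|_2^2}\int_0^1(1-s)\,a_{yy}(y_{u_j}+sz_j)\,\mathrm ds
\]
converges almost everywhere. It is equi-integrable, by the second inequality in \eqref{Rb} and the bound $|R_j|\le C_Nz_j^2$ on $\{|z_j|\le N\}$. Vitali's theorem completes the proof.
\end{proof}

\section{Stability of stationary controls with respect to $\gamma$}\label{S3}

We call $(\gamma,u)$ a \emph{stationary pair} if $u\in U_\gamma$ and $J'(u)(u'-u)\ge0$ for all $u'\in U_\gamma$. Local minimizers, even in the sense of $L^\infty(Q)$, are stationary. Put $\mu=-\varphi_u-\kappa u$ and $\lambda(t)=\|\mu(t)\|_{L^\infty(\Omega)}$. By \cite[(3.8), (3.9)]{CK}, a stationary pair satisfies
\begin{equation}\label{kkt}
\kappa u=-\sign(\varphi_u)(|\varphi_u|-\lambda)^+,\qquad \lambda(t)\big(\gamma-\|u(t)\|_{L^1(\Omega)}\big)=0 .
\end{equation}
In particular $\int_\Omega\mu u\dx=\lambda\gamma$. Let $\sigma=1$ where $\varphi_u\le0$ and $\sigma=-1$ elsewhere, so that $|u|=\sigma u$. Define
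\begin{gather*}
I=\{t:\|u(t)\|_{L^1(\Omega)}=\gamma\},\qquad I^+=\{t:\lambda(t)>0\},\\
P=\{(x,t)\in\Omega\times I^+:|\mu(x,t)|=\lambda(t)\},\qquad P_t=\{x:(x,t)\in P\},\\
H_u=\Big\{v\in L^2(Q):v(t)=0\text{ off }P_t\text{ and }\int_\Omega\sigma v\dx=0\text{ for a.a. }t\in I^+\Big\}.
\end{gather*}
By \cite[Lemma 5.1]{CK}, the critical cone $C_u$ of \cite{CK} consists of those $v\in H_u$ for which
\begin{equation}\label{cone}
\int_{\{u(t)\ne0\}}\sigma v\dx+\int_{\{u(t)=0\}}|v|\dx\le0\quad\text{for a.a. }t\in I .
\end{equation}
Its elements satisfy $\sigma v\ge0$ on $Z=P\cap\{u=0\}$. From now on $\sigma,I,I^+,P,Z$ refer to a stationary pair $(\gb,\bar u)$, with associated functions $\bar y,\bar\varphi,\bar\mu,\bar\lambda$. We write $H=H_{\bar u}$ and $K=K_{\bar u}$. The second order condition is
\begin{equation}\label{ssc}
J''(\bar u)v^2>0\quad\forall v\in C_{\bar u}\setminus\{0\}.
\end{equation}
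Under \eqref{ssc}, the problems $(\mathrm P_\gamma)$ have local minimizers that converge to $\bar u$ in $X$ as $\gamma\to\gb$; see \cite[(5.3) and Theorem 6.1]{CK}.

\begin{lemma}\label{Linf}
For stationary pairs in a bounded subset of $\mathbb R\times X$, with $\gamma,\gamma'$ bounded away from zero,
\[
\|u-u'\|_\infty+\|\varphi_u-\varphi_{u'}\|_\infty+\|\lambda-\lambda'\|_\infty\le C\big(\|u-u'\|_2+|\gamma-\gamma'|\big).
\]
\end{lemma}

\begin{proof}
Integrating the derivative of the adjoint state along a segment gives $m:=\|\varphi_u-\varphi_{u'}\|_\infty\le C\|u-u'\|_2$. Suppose that $\xi=\lambda(t)-\lambda'(t)-m>0$. Then $\|u(t)\|_{L^1(\Omega)}=\gamma$, so $\{u(t)\neq0\}$ has measure at least $\kappa\gamma/\|\varphi_u\|_\infty$. On this set $\kappa|u'|\ge\kappa|u|+\xi$, by \eqref{kkt}. Integration yields $\xi\le C|\gamma-\gamma'|$. Exchanging the two pairs bounds $\lambda-\lambda'$, and then \eqref{kkt} bounds $u-u'$.
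\end{proof}

\begin{theorem}\label{Tlip}
Let $(\gb,\bar u)$ be a stationary pair satisfying \eqref{ssc}. There are a neighborhood $\mathcal N$ of it in $\mathbb R\times X$ and a constant $L$ such that
\begin{equation}\label{calm}
\|u-\bar u\|_\infty\le L|\gamma-\gb|\quad\text{for all stationary pairs }(\gamma,u)\in\mathcal N .
\end{equation}
If $J''(\bar u)v^2>0$ for all $v\in H\setminus\{0\}$, then $\mathcal N$ and $L$ can be chosen so that $\|u-u'\|_\infty\le L|\gamma-\gamma'|$ for any two stationary pairs in $\mathcal N$.
\end{theorem}

\begin{proof}
Suppose that one of the assertions fails. By Lemma \ref{Linf}, there are stationary pairs $(\gamma_k,u_k)$ and $(\gamma_k',u_k')$ tending to $(\gb,\bar u)$, with $\varepsilon_k=\|u_k-u_k'\|_2>0$ and $\gamma_k-\gamma_k'=o(\varepsilon_k)$. For the first assertion, $(\gamma_k',u_k')=(\gb,\bar u)$. The functions $v_k=(u_k-u_k')/\varepsilon_k$ are bounded in $L^\infty(Q)$, and we may assume that they converge weakly$^*$ to some $v$. From \eqref{kkt} and Lemma \ref{Linf},
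\[
\langle\mu_k-\mu_k',u_k-u_k'\rangle\ge(\gamma_k-\gamma_k')\int_0^T(\lambda_k-\lambda_k')\dt=o(\varepsilon_k^2).
\]
Dividing by $\varepsilon_k^2$ and using \eqref{modulus}, we obtain $\kappa+\langle Kv,v\rangle\le0$. Hence $v\ne0$ and $J''(\bar u)v^2\le0$.

For a.a. $t\in I^+$ and large $k$, both constraints are active and $\sigma u_k(t)$, $\sigma u_k'(t)$ are nonnegative. So $\int_\Omega\sigma v_k\dx\to0$. At a.a. points of $(\Omega\times I^+)\setminus P$ both controls eventually vanish. Therefore $v\in H$, which proves the second assertion. For the first one, the left side of \eqref{cone} at $\bar u$ in the direction $v_k$ is at most $(\gamma_k-\gb)/\varepsilon_k$, by convexity of the norm. Integrating over measurable subsets of $I$ and using weak lower semicontinuity, we get $v\in C_{\bar u}$. This contradicts \eqref{ssc}.
\end{proof}

\begin{theorem}\label{Tdiff}
For all but countably many stationary pairs $(\gb,\bar u)$ satisfying \eqref{ssc}, there is $\dot u\in L^\infty(Q)$ such that
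\[
\|u-\bar u-(\gamma-\gb)\dot u\|_p=o(|\gamma-\gb|)\qquad(1\le p<\infty)
\]
as the stationary pair $(\gamma,u)$ tends to $(\gb,\bar u)$ in $\mathbb R\times X$.
\end{theorem}

\begin{proof}
Associate with each stationary pair the point $(\gamma,u,\one_{\{u=0\}},\one_P,\one_I,\one_{I^+})$, formed with its own sets. These points lie in the separable space $\mathbb R\times X\times L^1(Q)^2\times L^1(0,T)^2$, so only countably many of them are isolated. Let $(\gb,\bar u)$ satisfy \eqref{ssc} and correspond to a point that is not isolated.

{\em Step I - Construction of $\dot u$.} There are other stationary pairs $(\gamma_k,u_k)\to(\gb,\bar u)$ whose four characteristic functions converge almost everywhere. At almost every point these functions are then eventually constant. By \eqref{calm}, $\delta_k=\gamma_k-\gb\neq0$, and we may assume that $(u_k-\bar u)/\delta_k\to\dot u$ weakly$^*$. At almost every point the following hold for large $k$:
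\begin{itemize}
\item $u_k=0$ if $\bar u=0$, and in all cases $|u_k|-|\bar u|=\sigma(u_k-\bar u)$;
\item $\int_\Omega(|u_k|-|\bar u|)\dx=\delta_k$ if $t\in I$;
\item $\mu_k-\bar\mu=\sigma(\lambda_k-\bar\lambda)$ on $P$, and $\mu_k=\bar\mu=0$ if $t\notin I^+$.
\end{itemize}
All difference quotients are bounded, by Lemma \ref{Linf}. Dominated convergence gives
\begin{equation}\label{udot}
\dot u=0\text{ on }\{\bar u=0\},\qquad\int_\Omega\sigma\dot u\dx=1\text{ on }I,\qquad(\kappa+K)\dot u\perp H .
\end{equation}

{\em Step II - The expansion.} Now let $(\gamma_k,u_k)\to(\gb,\bar u)$ be arbitrary stationary pairs with $\delta_k=\gamma_k-\gb\ne0$. Put $\tilde u_k=\bar u+\delta_k\dot u$ and $h_k=(u_k-\tilde u_k)/|\delta_k|$. Along a subsequence, $h_k\to h$ weakly$^*$. The last paragraph of the preceding proof, together with \eqref{udot}, shows that $h\in C_{\bar u}$.

For $t\notin I$ we have $\mu_k(t)=\bar\mu(t)=0$ eventually. For $t\in I$ we have $\int_\Omega\sigma\tilde u_k\dx=\gamma_k$. Moreover, $\bar\mu=\sigma\bar\lambda$ and $0\le\lambda_k-\sigma\mu_k\le C|\delta_k|$ wherever $\tilde u_k\ne0$. Hence $\int_\Omega\bar\mu(u_k-\tilde u_k)\dx\le0$ and
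\[
\int_\Omega\mu_k(u_k-\tilde u_k)\dx=\int_\Omega(\lambda_k-\sigma\mu_k)\sigma\tilde u_k\dx\ge-C\delta_k^2\,\big|\{0<|\bar u(t)|\le C|\delta_k|\}\big| .
\]
By Fatou's lemma, $\liminf\langle\mu_k-\bar\mu,h_k\rangle/|\delta_k|\ge0$. Since
\[
(\mu_k-\bar\mu)/|\delta_k|=-(\kappa+K)(h_k+\sign(\delta_k)\dot u)+o(1),
\]
we deduce from \eqref{udot} that $\kappa\limsup\|h_k\|_2^2+\langle Kh,h\rangle\le0$. Then \eqref{ssc} gives $h=0$, and so $\|h_k\|_2\to0$. The bound in $L^\infty(Q)$ extends this to every $p<\infty$.
\end{proof}

We now state the main result. It shows that \eqref{calm} cannot be extended to any continuity statement between two perturbed problems.

\begin{theorem}\label{Tmain}
Let the coefficients $a_{ij}$ be Lipschitz, let $\gb>0$, and assume that
\begin{equation}\label{nonlin}
a_{yy}(y_u)\not\equiv0\quad\text{for some }u\in U_{\gb}.
\end{equation}
Then there exist $y_d\in L^\infty(Q)$, a smooth control $\bar u\in U_{\gb}$ and $c>0$ with the following properties.
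\begin{itemize}
\item[(a)] $J(u)\ge J(\bar u)+\frac\kappa4\|u-\bar u\|_2^2$ for every $u\in U_{\gb}$.
\item[(b)] Condition \eqref{ssc} holds. On $H$, the form $J''(\bar u)$ is nonnegative with a one-dimensional kernel.
\item[(c)] Let $(\gamma,u_\gamma)$, $\gb<\gamma<\gb+\varepsilon$, be any family of stationary pairs with $u_\gamma\to\bar u$ in $X$ as $\gamma\downarrow\gb$. Then there is a sequence $\gamma_k\downarrow\gb$, $\gamma_k>\gb$, such that
\[
\limsup_{\gamma\to\gamma_k}\|u_\gamma-u_{\gamma_k}\|_2\ge c(\gamma_k-\gb)\quad\text{for every }k .
\]
\end{itemize}
If $a$ and $a_{ij}$ are of class $C^\infty$, then also $y_d\in C^\infty(Q)$.
\end{theorem}

The proof occupies Sections \ref{S4} and \ref{S5}.

\begin{corollary}
For the target of Theorem \ref{Tmain}, $(\mathrm P_{\gb})$ has exactly one global solution, and there are $\gamma_k\downarrow\gb$ such that $(\mathrm P_{\gamma_k})$ has two global solutions at $L^2(Q)$ distance at least $c(\gamma_k-\gb)>0$.
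\end{corollary}

\begin{proof}
By \cite[Theorems 3.1 and 6.1]{CK}, global solutions exist. When the bounds converge to a positive limit, a subsequence of global solutions converges in every $L^p(Q)$, $p<\infty$, to a global solution of the limit problem. Choose a global solution $u_\gamma$ for each $\gamma$. By (a), $u_\gamma\to\bar u$ in $X$, so (c) applies. A sequence realizing the upper limit in (c) yields the second solution.
\end{proof}

\begin{remark}
If \eqref{nonlin} fails, then $J''(u)v^2\ge\kappa\|v\|_2^2$ for all $u\in U_{\gb}$ and all targets. The local minimizers near $\bar u$ then form a Lipschitz curve, by Theorem \ref{Tlip}. So \eqref{nonlin} is necessary. It holds whenever $a=a(y)$ is real analytic and not affine. Indeed, a state with values in the discrete set $\{a''=0\}$ has zero gradient and hence vanishes, and this happens for at most one control.
\end{remark}

\begin{remark}
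By (b), positivity on $H$ in the second part of Theorem \ref{Tlip} cannot be relaxed to nonnegativity, even together with \eqref{ssc}. By \eqref{calm}, the size of the discontinuities in (c) has the largest possible order. By Theorem \ref{Tdiff}, for a fixed target, (c) can hold at only countably many pairs satisfying \eqref{ssc}.
\end{remark}

\section{Construction of the target}\label{S4}

From now on the hypotheses of Theorem \ref{Tmain} are in force. We first choose the weak limits of the control and the adjoint state.

\begin{lemma}\label{Lsimple}
There are $u^*,\varphi^*\in C_c^\infty(Q)$ such that $\max_t\|u^*(t)\|_{L^1(\Omega)}<\gb$ and $\kappa+K[u^*,\varphi^*]$ is nonnegative on $L^2(Q)$ with a one-dimensional kernel.
\end{lemma}

\begin{proof}
Scale, cut off and mollify the control in \eqref{nonlin}. By \eqref{modulus}, this gives $u^*$ as required with $b=a_{yy}(y_{u^*})\not\equiv0$. Put $S=S_{u^*}$ and give $L^2(Q)$ the scalar product $\kappa\langle v,h\rangle+\langle Sv,Sh\rangle$. For $\phi\in C_c^\infty(Q)$, let $B_\phi$ be the compact self-adjoint operator that represents the form $\langle b\phi Sv,Sh\rangle$ in this scalar product. It suffices to find $\phi$ for which the largest eigenvalue of $B_\phi$ is positive and simple, and to divide $\phi$ by that eigenvalue.

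The range of $S$ contains $C_c^\infty(Q)$, so some $B_\phi$ has a positive eigenvalue. Among such $\phi$, take one whose largest eigenvalue has the least multiplicity. Suppose that this eigenvalue has two orthonormal eigenvectors $e_1,e_2$, and let $z_i=Se_i$. Since $bz_1\not\equiv0$, the functions $b(z_1^2-z_2^2)$ and $bz_1z_2$ do not both vanish identically. Hence for some $\phi'$ the compression of $B_{\phi'}$ to the eigenspace is not a multiple of the identity. The eigenvalues of this compression are the derivatives at $\varepsilon=0$ of the corresponding eigenvalues of $B_\phi+\varepsilon B_{\phi'}$; see \cite[Chapter VII]{Ka}. So the multiplicity drops for small $\varepsilon\ne0$, a contradiction.
\end{proof}

Put $K_s^*=K[u^*,s\varphi^*]$, and let $e^*$ span the kernel of $\kappa+K_1^*$. This function is continuous on $\bar Q$ and vanishes on $\Sigma$ and at $t=T$. We normalize it by $\max e^*=\|e^*\|_\infty=1$. As $Q$ is connected, there are a ball $\Omega_0$ and numbers $t_0,d>0$ such that
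\begin{equation}\label{pad}
\tfrac14\le e^*\le\tfrac12\quad\text{on }Q_0=\bar\Omega_0\times[t_0-3d,t_0+3d]\subset Q .
\end{equation}
Choose $t_1<T$ such that $Q_1=\Omega\times(0,t_1)$ contains $Q_0$ and the supports of $u^*$ and $\varphi^*$, and $\sup_{Q_1}e^*=1$. Take $\zeta_1\in C_c^\infty(Q_1)$ with values in $[0,1]$ and $\{\zeta_1=1\}=Q_0$.

We also fix smooth functions $p_\pm\ge0$ on $\bar Q$, vanishing near $\Sigma$, with
\[
p_+-p_-=u^*,\qquad\int_\Omega(p_++p_-)\dx=\gb\quad\text{for all }t .
\]
For instance, take for $p_++p_-$ a spatial cut-off of $((u^*)^2+\varepsilon^2)^{1/2}+q(t)$, with $\varepsilon$ small and $q(t)>0$ determined by the integral.

Given $\rho\in(0,\frac14)$, choose smooth $1$-periodic functions $\pi_0,\pi_1,\pi_2,\pi_\pm$, the first three with pairwise disjoint supports. Within one period we require the following.
\begin{itemize}
\item $\pi_0$ has mean $0$, $|\pi_0|\le1$, and each of the sets $\{\pi_0=\pm1\}$ is an interval of length $(1-\rho)/2$.
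\item $\pi_1$ has mean $0$, $-1<\pi_1\le1$, and $\{\pi_1=1\}$ is an interval of positive length.
\item $\pi_2$ and $\pi_\pm$ are nonnegative with mean $1$, and $\pi_\pm$ is supported in a subinterval of $\{\pi_0=\pm1\}$ of length $\rho$.
\end{itemize}
Let $\zeta_0\in C_c^\infty(\Omega)$ take values in $[0,1]$, with $|\{\zeta_0\ne1\}|\le\rho$ and $\zeta_0=1$ on the spatial supports of $p_\pm$. Let $\theta\in C^\infty[0,T]$ equal $1$ on $[0,t_1]$, take values in $[0,1)$ afterwards, and vanish near $T$. Let $\bar\lambda\in C^\infty[0,T]$ be positive on $[0,t_1)$ and zero afterwards. On the time supports of $u^*$, $\varphi^*$ and $\zeta_1$ we require $\bar\lambda$ to equal a constant
\[
\Lambda>2\|\pi_2\|_\infty\big(\kappa\|u^*\|_\infty+2\|\varphi^*\|_\infty\big).
\]

We call $g\in C^\infty(\mathbb R)$ a \emph{switch} if $g=1$ on $(-\infty,-d]$, $g=-1$ on $[d,\infty)$, and $|g|<1$ in between. Let $s_0\in(0,1)$. For a large integer $j$, a switch $g$, and parameters $|s-1|\le s_0$ and $|\tau-t_0|\le d$, we define
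\begin{align*}
\bar u&=\theta(t)m_j(t)\big[p_+\pi_+(jx_1)-p_-\pi_-(jx_1)\big],\\
\bar\mu&=\bar\lambda(t)\big[\zeta_0\pi_0(jx_1)+\zeta_1g(t-\tau)\pi_1(jx_1)\big]-(\kappa u^*+s\varphi^*)\pi_2(jx_1),\\
\bar\varphi&=-\kappa\bar u-\bar\mu,\qquad\bar y=y_{\bar u},\qquad y_d=\bar y+\partial_t\bar\varphi-A^*\bar\varphi-a_y(\bar y)\bar\varphi .
\end{align*}
Here $m_j(t)=\gb/\int_\Omega[p_+\pi_+(jx_1)+p_-\pi_-(jx_1)]\dx$. Thus $m_j\to1$ uniformly and $\|\bar u(t)\|_{L^1(\Omega)}=\theta(t)\gb$.

The function $\bar\varphi$ is smooth and vanishes near $\Sigma$ and near $t=T$. Hence $y_d\in L^\infty(Q)$ and $\varphi_{\bar u}=\bar\varphi$. For smooth $a$ and $a_{ij}$, interior regularity gives $y_d\in C^\infty(Q)$. We have $|\bar\mu|\le\bar\lambda$, with $\bar\mu=\bar\lambda\sign\bar u$ where $\bar u\ne0$. So $(\gb,\bar u)$ is stationary, and $I=I^+=(0,t_1)$ up to a null set. Put
\[
G_0=\{x\in\Omega:\zeta_0|\pi_0(jx_1)|=1\},\qquad G=\{x\in\bar\Omega_0:\pi_1(jx_1)=1\}.
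\]
Then $P$ is the disjoint union of the sets
\begin{equation}\label{P}
G_0\times(0,t_1),\qquad G\times[t_0-3d,\tau-d],\qquad G\times[\tau+d,t_0+3d],
\end{equation}
on which $\sigma$ equals $\pi_0(jx_1)$, $1$ and $-1$, respectively. The orthogonal projection $\Pi$ onto $H$ is the identity for $t>t_1$, and
\[
\Pi v=\one_P\Big(v-\frac\sigma{|P_t|}\int_{P_t}\sigma v\dx\Big)\quad\text{on }Q_1 .
\]
In particular $\|\Pi v\|_\infty\le2\|v\|_\infty$. Let $w=|\Omega|\sigma/|P_t|$ on $P$ and $w=0$ elsewhere, so that $\Pi w=0$.

The parameters are chosen in this order: $s_0$ small, then $\rho$ small, then $j$ large. We write $F\approx F'$ if $F-F'$ can be made smaller than any prescribed number in this way, simultaneously for all $(s,\tau,g)$ under consideration. For functions, the supremum norm is meant.

For fixed $\rho$ and $j\to\infty$, we have $\bar u\to u^*$ and $\bar\varphi-s\varphi^*\to0$ weakly$^*$ in $L^\infty(Q)$. This remains true if $(s,\tau,g)$ varies with $j$, because $|g|\le1$ and $g$ does not depend on $x$. Hence the conclusions of Lemma \ref{Lweak} hold uniformly in $(s,\tau,g)$. Moreover, for every fixed $v\in C(\bar Q)$,
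\begin{equation}\label{mix}
|\Omega\setminus P_t|\approx0,\qquad\int_{P_t}\sigma v\dx\approx0\qquad\text{on }(0,t_1).
\end{equation}

\begin{lemma}\label{Ltune}
If $s_0,\rho,j$ are chosen as above, then for every switch $g$ there is a pair $(s,\tau)$ for which (a) and (b) of Theorem \ref{Tmain} hold. The kernel in (b) is spanned by a bounded function $e$, and $J''(\bar u)$ is coercive on $H\cap e^\perp$. In addition, there are bounded functions $\ell_e(t)$, $\tilde e(x,t)$ and $v_0\in w+H$ such that
\begin{gather}
Ke=\sigma(\ell_e-\kappa\tilde e)\text{ on }Q_1,\qquad\tilde e=\sigma e\text{ on }P,\qquad\int_0^{t_1}\ell_e\dt=0,\label{e}\\
\langle v_0,e\rangle=0,\qquad(\kappa+K)v_0\perp H,\label{v0}\\
Ke\approx-\kappa e^*,\qquad Kv_0\approx0,\qquad\tilde e\approx\sigma e^*\text{ on }Q_1,\qquad\sigma v_0\approx1\text{ on }P,\label{app}\\
\operatorname*{ess\,sup}_Z\sigma e\approx1,\qquad\operatorname*{ess\,inf}_Z\sigma e\approx-1 .\label{Z}
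\end{gather}
\end{lemma}

\begin{proof}
{\em Step I - Global growth.} Let $u\in U_{\gb}$, and define $v,z,R$ as in Lemma \ref{Lweak}, with $\bar u$ in place of $u_j$. Since $z=S_{\bar u}(v-R)$,
\[
J(u)-J(\bar u)=J'(\bar u)v+\tfrac12\|z\|_2^2+\tfrac\kappa2\|v\|_2^2-\langle\bar\varphi,R\rangle\ge\tfrac\kappa2\|v\|_2^2-\langle\bar\varphi,R\rangle .
\]
For $t<t_1$ we have $\|u(t)\|_{L^1(\Omega)}\le\|\bar u(t)\|_{L^1(\Omega)}$, which implies
\[
\int_{\{\bar u(t)=0\}}|v|\dx\le\int_{\{\bar u(t)\ne0\}}|v|\dx .
\]
For large $j$, the set $\{\bar u(t)\neq0\}$ has measure at most $3\rho|\Omega|$. Hence $\|v(t)\|_{L^1(\Omega)}\le2(3\rho|\Omega|)^{1/2}\|v(t)\|_{L^2(\Omega)}$. By \eqref{rem}, $|\langle\bar\varphi,R\rangle|\le(C\sqrt\rho+\varepsilon_j)\|v\|_2^2$, with $C$ independent of $\rho$. This proves (a) for all $(s,\tau,g)$.

{\em Step II - The lowest eigenvalue.} By \eqref{mix} and density, $\Pi$ tends strongly to the identity as $j\to\infty$ and then $\rho\to0$. By Lemma \ref{Lweak} and the compactness of $K^*_s$, the difference $\Pi K\Pi-K_s^*$ tends to zero in $\mathcal L(L^2(Q))$ in the same limit, uniformly in $(s,\tau,g)$. Thus the lowest eigenvalue $\beta(s,\tau)$ of $\kappa+\Pi K\Pi$ is simple, $\beta\approx0$, and the rest of the spectrum lies above a fixed positive number. Its eigenvector $e$ belongs to $H$. We normalize it by $\|e\|_2=\|e^*\|_2$ and $\langle e,e^*\rangle>0$. Then $\|e-e^*\|_2\approx0$, and hence $Ke\approx-\kappa e^*$.

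For fixed $g$, the projection $\Pi$ is strongly continuous in $\tau$, and the compact operator $K$ is norm continuous in $(s,\tau)$. So $\beta$ and $e$ are continuous in $(s,\tau)$. Since
\[
\kappa+K_s^*=s(\kappa+K_1^*)+(1-s)(\kappa+S_{u^*}^*S_{u^*}),
\]
the bottom of the spectrum of this operator is at least $\kappa s_0$ for $s=1-s_0$ and at most $-\kappa s_0$ for $s=1+s_0$. Consequently,
\begin{equation}\label{face1}
\beta(1-s_0,\tau)>0>\beta(1+s_0,\tau).
\end{equation}

{\em Step III - Choice of $(s,\tau)$.} Put
\[
\ell_e(t)=\frac1{|P_t|}\int_{P_t}\sigma Ke\dx,\qquad\mathcal T(s,\tau)=\int_0^{t_1}\ell_e\dt=\frac{\langle Ke,w\rangle}{|\Omega|}.
\]
The function $\mathcal T$ is continuous, and $\ell_e\approx0$ by \eqref{mix}. We split $\mathcal T$ according to \eqref{P}. For fixed $\rho$, the contribution of $G_0$ tends to zero as $j\to\infty$. Indeed, $\pi_0(jx_1)\one_{G_0}\to0$ weakly$^*$, $\|Ke-K_s^*e\|_\infty\to0$, and $K_s^*e$ stays in a compact subset of $C(\bar Q)$.

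On $Q_0$, the function $-|\Omega|Ke/(\kappa|P_t|)$ takes values in $[0.24,0.51]$, by \eqref{pad}. For $\tau=t_0+d$, the last two time intervals in \eqref{P} have lengths $3d$ and $d$. The contribution of $G$ is then at most $-\kappa d|G|/(5|\Omega|)$. For $\tau=t_0-d$ the lengths are exchanged, and the contribution is at least $\kappa d|G|/(5|\Omega|)$. Since $|G|$ has a positive limit as $j\to\infty$,
\begin{equation}\label{face2}
\mathcal T(s,t_0-d)>0>\mathcal T(s,t_0+d).
\end{equation}
By \eqref{face1}, \eqref{face2} and the Poincar\'e--Miranda theorem, $\beta$ and $\mathcal T$ have a common zero $(s,\tau)$. We fix it.

{\em Step IV - The remaining properties.} Now $J''(\bar u)$ is nonnegative on $H$, has kernel $\mathbb Re$ there, and is uniformly coercive on $H\cap e^\perp$. Define $\tilde e=(\ell_e-\sigma Ke)/\kappa$. Then $\tilde e\approx\sigma e^*$, and the equation $\kappa e=-\Pi Ke$ gives \eqref{e}.

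Since $\mathcal T=0$, the function $\Pi Kw$ is orthogonal to $e$. So $(\kappa+\Pi K)h=-\Pi Kw$ has a solution $h\in H\cap e^\perp$, and $v_0=w+h$ satisfies \eqref{v0}. The function $w$ is bounded, and it tends weakly to zero by \eqref{mix}. Compactness gives $Kw\approx0$. It follows in turn that $\|h\|_2\approx0$, $Kv_0\approx0$, and $h=-\Pi Kv_0/\kappa\approx0$. This completes \eqref{app}.

Let $O$ be a fixed nonempty open subset of $Q_1$. For small $\rho$ and large $j$, both sets $Z\cap O\cap\{\sigma=\pm1\}$ have positive measure. Since $\sup_{Q_1}e^*=1$, this yields \eqref{Z}. In particular, neither $e$ nor $-e$ lies in $C_{\bar u}$, and (b) follows.
\end{proof}

\section{Proof of nonexistence of a continuous branch}\label{S5}

It remains to choose the switch so that (c) holds. For the moment $g$ is arbitrary, and $(s,\tau)$ is given by Lemma \ref{Ltune}. Let $(\gb+|\Omega|\delta,u)$ be any stationary pair in the neighborhood $\mathcal N$ of Theorem \ref{Tlip}, with $\delta>0$ small. Constants may depend on all previous choices, including $g$, but not on $\delta$ or $u$. The notation $\approx$ now includes a last step, in which $\delta$ is taken small depending on all those choices. Put
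\[
v=\frac{u-\bar u}\delta,\quad\psi=\frac{\bar\varphi-\varphi_u}{\kappa\delta},\quad\ell=\frac{\bar\lambda-\lambda}{\kappa\delta},\quad f=\ell+\sigma\psi,\quad\alpha=\frac{\langle v,e\rangle}{\|e\|_2^2}.
\]
These quantities are uniformly bounded, by \eqref{calm} and Lemma \ref{Linf}.

To collect the error terms, let $\chi=\zeta_0|\pi_0(jx_1)|+\zeta_1|\pi_1(jx_1)|$ and
\begin{align*}
E_\delta&=\{t<t_1:\bar\lambda(t)\le\sqrt\delta\}\cup\{t>t_1:1-\theta(t)\le\sqrt\delta\},\\
\Xi(\delta)&=\omega(\sqrt\delta)+|E_\delta|+\big|\{(x,t)\in Q_1:0<1-\chi\le\delta^{1/4}\}\big| .
\end{align*}
Here $\omega$ refers to the interval $|y|\le\|\bar y\|_\infty+1$. The function $\Xi$ is nondecreasing and tends to zero with $\delta$. It is essential that $\Xi$ does not depend on $(s,\tau,g)$. By \eqref{modulus}, $\|\kappa\psi+Kv\|_\infty\le C\Xi(\delta)$.

On $Q^\delta=\Omega\times((0,t_1)\setminus E_\delta)$ we have $\sigma\varphi_u\le C\delta<\lambda$. So the constraint is active there, and \eqref{kkt} becomes $\kappa\sigma u=(|\bar\varphi|-\bar\lambda+\kappa\delta f)^+$. With $D=(\bar\lambda-|\bar\mu|)/\kappa$, we obtain on $Q^\delta$
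\begin{equation}\label{v}
\sigma v=\begin{cases}\max\{f,-|\bar u|/\delta\}&\text{on }P,\\(f-D/\delta)^+&\text{off }P,\end{cases}\qquad\int_\Omega\sigma v\dx=|\Omega| .
\end{equation}
For $t\in(t_1,T)\setminus E_\delta$ the constraint is inactive, and $v=\psi$.

Let $\nu=\sigma v-f$ on $P\cap Q^\delta$ and $\nu=0$ elsewhere. Then $\nu\ge0$, and $\nu>0$ implies $f<0$ and $\sigma v\le0$. Since $v-\psi=\sigma(\ell+\nu)$ on $P\cap Q^\delta$, every bounded $h\in H$ satisfies
\begin{equation}\label{test}
\Big|\langle(\kappa+K)v,h\rangle-\kappa\int_Q\nu\sigma h\dx\dt\Big|\le C\Xi(\delta)\|h\|_\infty .
\end{equation}

\begin{lemma}\label{Lprofile}
Let $\eta=1/100$. The parameters $s_0,\rho,j$ can be fixed so that, for every switch $g$ and all sufficiently small $\delta$,
\begin{equation}\label{profile}
|\alpha|\le1+\eta,\qquad|f-1-\alpha\sigma e^*|\le\eta,\qquad|\tilde e-\sigma e^*|\le\eta\qquad\text{on }Q^\delta .
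\end{equation}
\end{lemma}

\begin{proof}
As $\delta\to0$, \eqref{v} shows that $v\to0$ boundedly almost everywhere on $Q_1\setminus P$. The formula for $\Pi$ and the integral in \eqref{v} then give $v-\Pi v\to w$ in $L^2(Q)$. So the bounded function $h=\Pi(v-v_0)$ satisfies $\|v-v_0-h\|_2\to0$. By \eqref{v0} and \eqref{test},
\[
J''(\bar u)h^2=\kappa\int_Q\nu(\sigma v-\sigma v_0)\dx\dt+o(1)\le o(1).
\]
Coercivity on $H\cap e^\perp$ yields $\|v-v_0-\alpha e\|_2\to0$. Since $\sigma v\ge0$ on $Z\cap Q^\delta$, every limit $\bar\alpha$ of $\alpha$ satisfies $\sigma(v_0+\bar\alpha e)\ge0$ on $Z$. From \eqref{app} and \eqref{Z} we get $(|\alpha|-1)^+\approx0$, and then $\psi\approx\alpha e^*$.

It remains to show that $\ell\approx1$. Let $F=1+\alpha\sigma e^*$, so that $f\approx F+\ell-1$. We have $F\le3$ and $F\approx F^+$. By \eqref{mix}, both $\int_{P_t}F\dx\approx|\Omega|$ and $\int_\Omega F^+\dx\approx|\Omega|$. On the other hand, \eqref{v} gives
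\[
\int_{P_t}f\dx\le|\Omega|\le\int_\Omega f^+\dx .
\]
The first inequality shows that $(\ell-1)^+\approx0$. If $\ell<1$, put $\xi=\min\{1-\ell,3\}$. Then $(F+\ell-1)^+\le(1-\xi/3)F^+$, and the second inequality shows that $\xi\approx0$.
\end{proof}

From now on $s_0,\rho,j$, and therefore $\Xi$, are fixed. At a point where $\nu>0$ we have $f<0$, and so $\alpha\sigma e^*<-1+\eta$. Thus \eqref{profile} gives
\begin{equation}\label{nu}
\nu(x,t)>0\quad\Longrightarrow\quad|\alpha|>\tfrac34\ \text{ and }\ \alpha\tilde e(x,t)<0 .
\end{equation}
Let $Y=G\times(\tau-d,\tau+d)\subset Q_0$. By \eqref{pad} and \eqref{profile},
\begin{equation}\label{Y}
f\ge0.48,\qquad\sigma\tilde e\ge0.24,\qquad D=\frac\Lambda\kappa\big(1-\sigma g(t-\tau)\big)\qquad\text{on }Y .
\end{equation}
The following identity shows how the switch acts on $\alpha$.

\begin{lemma}\label{Lbal}
For small $\delta$, the quantity $N=\int_Y\tilde e\,(f-D/\delta)^+\dx\dt$ satisfies
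\[
\Big|N+\int_{Q_1}\nu\tilde e\dx\dt\Big|\le C\Xi(\delta).
\]
\end{lemma}

\begin{proof}
By \eqref{e}, the function $(\kappa+K)e$ equals $\sigma\ell_e$ on $P$ and $\sigma(\ell_e-\kappa\tilde e)$ on $Q_1\setminus P$. It vanishes for $t>t_1$. Using $\int_0^{t_1}\ell_e\dt=0$ and the integral in \eqref{v}, we get
\[
\langle v,(\kappa+K)e\rangle=-\kappa\int_{Q^\delta\setminus P}\tilde e\,(f-D/\delta)^+\dx\dt+O(|E_\delta|).
\]
Where the integrand is nonzero we have $0<D\le C\delta$, and hence $0<1-|\bar\mu|/\bar\lambda\le\delta^{1/4}$. Such a point is outside the support of $\pi_2(jx_1)$, on which $|\bar\mu|\le\bar\lambda/2$. So $|\bar\mu|/\bar\lambda\le\chi\le1$ at this point. Either $0<1-\chi\le\delta^{1/4}$, or $\chi=1$ and the point lies in $Y$. The integral is therefore $N+O(\Xi(\delta))$. Comparison with \eqref{test} for $h=e$ finishes the proof.
\end{proof}

\begin{lemma}\label{Lg}
Let $l_k=1/k!$. There are a switch $g$ and a sequence $\delta_k\downarrow0$ such that, for all large $k$, we have $\Xi(\delta_k)\le l_{k+2}$ and
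\begin{align*}
\big|\{t\in(-d,d):1-(-1)^kg(t)\le\delta_k^2\}\big|&\ge l_k,\\
\big|\{t\in(-d,d):1+(-1)^kg(t)\le\sqrt{\delta_k}\}\big|&\le l_{k+1}+l_{k+2}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\Phi(t)=\exp(-1/t)$ for $t>0$ and $\Phi(t)=0$ otherwise. Start with $\delta_0=c_2=1$. For $k\ge1$, choose $\delta_k\in(0,\delta_{k-1}/2)$ with $\Xi(\delta_k)\le l_{k+2}$ and $\sqrt{\delta_k}<c_{k+1}\Phi(l_{k+2})$, and then put $c_{k+2}=\delta_k^2/2$. For small $|t|$ define
\[
1-g(-d+t)=\sum_{i\ge2\text{ even}}c_i\Phi(t-l_i),\qquad1+g(d-t)=\sum_{i\ge3\text{ odd}}c_i\Phi(t-l_i).
\]
Both series are smooth and positive exactly for $t>0$, so $g$ extends to a switch. For $t\le l_k$, the series with the parity of $k$ is at most $\sum_{i\ge k+2}c_i\le\delta_k^2$. For $t\ge l_{k+1}+l_{k+2}$, the other series is at least $c_{k+1}\Phi(l_{k+2})>\sqrt{\delta_k}$. On compact subsets of $(-d,d)$, $|g|$ stays away from $1$. Both estimates follow.
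\end{proof}

\begin{proof}[Proof of Theorem \ref{Tmain}]
Take the switch of Lemma \ref{Lg}. Lemma \ref{Ltune} gives (a) and (b). To prove (c), let $k$ be large and put
\begin{align*}
Y_k&=\{(x,t)\in Y:1-(-1)^kg(t-\tau)\le\delta_k^2\},\\
Y_{k+1}'&=\{(x,t)\in Y:1+(-1)^kg(t-\tau)\le\sqrt{\delta_k}\}\supset Y_{k+1}.
\end{align*}
Then $\sigma=(-1)^k$ and $D\le C\delta_k^2$ on $Y_k$, and
\begin{equation}\label{meas}
|Y_k|\ge|G|l_k,\qquad|Y_{k+1}'|\le2|G|l_{k+1},\qquad|Y_{k+1}'\setminus Y_{k+1}|\le|G|l_{k+2}.
\end{equation}
If $\delta\le\delta_k$, the integrand of $N$ vanishes on $\{\sigma=(-1)^{k+1}\}\setminus Y_{k+1}'$, because $D/\delta\ge\Lambda/(\kappa\sqrt{\delta_k})$ there and $f$ is bounded.

{\em Step I - At $\delta=\delta_k$, every stationary pair in $\mathcal N$ has $(-1)^k\alpha>\frac34$.} By \eqref{Y} and \eqref{meas},
\[
(-1)^kN\ge0.1\,|G|l_k-Cl_{k+1}.
\]
Since $\Xi(\delta_k)\le l_{k+2}$ and $l_{k+1}/l_k\to0$, Lemma \ref{Lbal} gives $(-1)^k\int_{Q_1}\nu\tilde e\dx\dt<0$. So $\nu>0$ and $(-1)^k\tilde e<0$ on a set of positive measure. The claim follows from \eqref{nu}.

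{\em Step II - The value of $\alpha$ cannot increase gradually.} Let $k$ be even. We claim that there are no two stationary pairs in $\mathcal N$ with
\begin{equation}\label{forbid}
\delta_{k+1}\le\delta'\le\delta''\le\delta_k,\qquad\alpha'\in[-\tfrac34,-\tfrac14],\qquad\alpha''\in[\tfrac14,\tfrac34].
\end{equation}
Suppose that there are. By \eqref{nu}, $\nu'=\nu''=0$, and Lemma \ref{Lbal} gives $|N'|+|N''|\le Cl_{k+2}$. By \eqref{pad} and \eqref{profile},
\[
\sigma(f''-f')\ge(\alpha''-\alpha')e^*-2\eta\ge0.1\quad\text{on }Y .
\]
We compare the integrands of $N''$ and $N'$. Where $\sigma=1$, we have $\tilde e>0$, $f''\ge f'$ and $D/\delta''\le D/\delta'$, so their difference is nonnegative. On $Y_{k+1}$, both $D/\delta'$ and $D/\delta''$ are at most $C\delta_{k+1}$. The difference there equals $\tilde e(f''-f')+O(\delta_{k+1})$, which is at least $0.02$. On the rest of $\{\sigma=-1\}$, the integrands are bounded and vanish outside $Y_{k+1}'$. Thus
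\[
N''-N'\ge0.02\,|G|l_{k+1}-Cl_{k+2}.
\]
For large $k$ this contradicts the bound on $|N'|+|N''|$.

{\em Step III - Conclusion.} Let $(u_\gamma)$ be a family as in (c). For $\gamma=\gb+|\Omega|\delta$ close to $\gb$, the pair $(\gamma,u_\gamma)$ lies in $\mathcal N$ and defines a number $\alpha(\delta)$. Let $k$ be large and even. We claim that
\begin{equation}\label{jump}
\limsup_{\delta\to\hat\delta}|\alpha(\delta)-\alpha(\hat\delta)|\ge\tfrac14\quad\text{for some }\hat\delta\in[\delta_{k+1},\delta_k].
\end{equation}
Otherwise, by compactness, this interval has a partition along which consecutive values of $\alpha$ differ by less than $\frac12$. By Step I, these values start below $-\frac34$ and end above $\frac34$. Let $\delta'$ be the first partition point with $\alpha\ge-\frac34$, and $\delta''$ the first with $\alpha\ge\frac14$. They satisfy \eqref{forbid}, contrary to Step II.

Put $\hat\gamma=\gb+|\Omega|\hat\delta$. Since $\langle u_\gamma-\bar u,e\rangle=\delta\alpha(\delta)\|e\|_2^2$ and $\alpha$ is bounded, \eqref{jump} gives
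\[
\limsup_{\gamma\to\hat\gamma}\|u_\gamma-u_{\hat\gamma}\|_2\ge\frac{\hat\delta\|e\|_2}4=\frac{\|e\|_2}{4|\Omega|}(\hat\gamma-\gb).
\]
Letting $k\to\infty$ through the even integers proves (c) with $c=\|e\|_2/(4|\Omega|)$.
\end{proof}

\end{document}
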